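# JOINT DIAGONALIZATION OF COVARIANCE MATRICES AT THE FIRST-ORDER RATE, WITHOUT SEPARATION OR GAUSSIANITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First-order perturbation theory predicts the accuracy of joint diagonalization from the angles between the variance profiles of the sources. We consider a fixed number of covariance matrices, each observed through independent samples. We prove that a blind polynomial-time algorithm attains this prediction up to a constant factor, on average over the sources. This holds for every dimension, sample size, mixing matrix and configuration of profiles. The sources need only be uncorrelated and satisfy a moment bound on quadratic forms, as independent sources with bounded moments of order $4+\varepsilon$ do. If the normalized variances are bounded below, no estimator improves on this rate for Gaussian sources, even when it is given the profiles.

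*Index Terms*— Joint Diagonalization, Sensitivity Analysis, Blind Source Separation, Minimax Estimation, Random Matrices

## 1. INTRODUCTION

Second-order methods for blind source separation, such as [4], start from $n\times n$ covariance matrices of the form

$$C_i=A\Lambda_iA^T,\qquad 1\le i\le N,\tag{1}$$

with $A$ non-singular and $\Lambda_i=\mathrm{diag}(\lambda_{i1},\dots,\lambda_{in})$. One seeks the rows of $A^{-1}$, up to order and scale. This is Non-Orthogonal Joint Diagonalization (NOJD). When $A$ is known to be orthogonal it is Orthogonal Joint Diagonalization (OJD). Call $\lambda_k=(\lambda_{1k},\dots,\lambda_{Nk})$ the *profile* of source $k$, and let $\rho_{kl}$ be the cosine of the angle between $\lambda_k$ and $\lambda_l$.

Afsari [1, 2] asked what makes this problem difficult. Extending Cardoso's analysis of OJD [3], he computed the first-order effect of noise. He bounded it in terms of the conditioning of $A$ and the modulus of uniqueness $\max_{k\ne l}|\rho_{kl}|$. Such an expansion describes a stationary point near the truth when the noise is infinitesimal. It does not say whether the predicted accuracy can be reached at a given noise level, or by an efficient algorithm. The guarantees for the randomized algorithm of He and Kressner [5] are also expansions for small noise.

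The closest earlier work is that of Bi et al. [6], for independent Gaussian sources and fixed $N$. For well separated profiles on a line, on a plane or in higher dimension, they show that the required sample size has order $n^2$, $n\log n$ or $n$. Without separation they characterize the risk *when the profiles and the pooled covariance are given*. Our measure of difficulty and our lower bound are in substance theirs.

We show that this risk is attained with neither piece of side information, with no separation, and in polynomial time. We also show that the sources need not be Gaussian, light-tailed or independent. To our knowledge both statements are new. In particular, four blocks with random profiles allow heavy-tailed sources to be separated efficiently from $O(n)$ samples. For ordinary independent component analysis, low-degree polynomial algorithms need about $n^2$ samples [7].

Several tools are borrowed. Our matrix pencil is a non-symmetric form of the spectral localizer [8]. Its stability is analogous to that of a three-dimensional Dirac point under weak disorder [9], and the benefit of non-symmetric noise is known from [10]. We also use Gordon's inequality [11, 12], Lindeberg replacement with a cutoff in the test function as in [13], and median selection as in [14].

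Section 2 fixes the model, Section 3 states the results, and Section 4 gives the algorithm. Sections 5 and 6 prove the upper bound, and Section 7 proves the lower bound.

## 2. THE MODEL AND A MEASURE OF DIFFICULTY

Let $n\ge2$, and let the profiles be non-negative and non-zero. Rescaling the columns of $A$, we arrange that

$$\Lambda_1+\dots+\Lambda_N=I.\tag{2}$$

For each $i$ we observe a block of $T$ samples $A\Lambda_i^{1/2}s$. All $NT$ samples are independent. The law of $s\in\mathbb R^n$ is unknown and may depend on $i$. It has mean zero and identity covariance, and for some $2<p\le3$ and $\kappa\ge3$ it satisfies

$$\|s^TXs-\operatorname{tr}X\|_{L^p}\le\kappa\|X\|_F\quad\text{for all matrices }X.\tag{3}$$

Gaussian vectors satisfy (3). So do vectors with independent coordinates and bounded moments of order $2p$, with $\kappa$ independent of $n$ [15, Lemma B.26]. Condition (3) is invariant under rotations of $s$, so it does not require independent coordinates.

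An estimate $\hat B$ has $n$ non-zero rows $\hat b_j^T$. We measure the average share of interference in its outputs:

$$\mathrm{Err}(\hat B)=\min_{\pi}\frac1n\sum_{k}\sin^2\angle\big(A^T\hat b_{\pi(k)},e_k\big),$$

where $\pi$ runs over permutations and $e_k$ is the $k$th coordinate vector.

**Definition 1** *The sensitivity of source $k$ and the difficulty of the problem are*

$$S_k=\frac1T\sum_{l\ne k}\frac1{1-\rho_{kl}^2}\in(0,\infty],\qquad \mathcal D=\frac1n\sum_k\min(1,S_k).$$

For independent sources with variances bounded below, $S_k$ is the order of the interference predicted by [1, Theorem 4] when the noise is sampling error.

Under (2), the quantities $1-\rho_{kl}^2$ and $|\lambda_k-\lambda_l|^2$ agree up to factors depending only on $N$. Indeed, $|\lambda_k||\lambda_l|(1-\rho_{kl}^2)^{1/2}$ equals $|\lambda_k-\lambda_l|$ times the distance from the origin to the line through both profiles. This distance and both norms lie in $[N^{-1/2},1]$.

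## 3. MAIN RESULTS

### 3.1. The NOJD Problem

**Theorem 1** *There is a constant $C=C(N,p,\kappa)$ such that the following holds for all $n$, $T$, $A$, profiles and source laws as in Section 2.*

*(a) The randomized algorithm of Section 4 is given only the samples and $p$, runs in time polynomial in $n,N,T$, and satisfies*
$$\mathbb E\,\mathrm{Err}(\hat B)\le C\,\mathcal D .$$

*(b) Given also one profile $\lambda_k$, it returns $\hat b$ with $\mathbb E\sin^2\angle(A^T\hat b,e_k)\le C\min(1,S_k)$.*

We count a singular value decomposition as a polynomial-time operation. The condition number of $A$ does not appear in the bound, and profiles may coincide.

**Theorem 2** (cf. [6]) *Let the sources be Gaussian, let all $\lambda_{ik}>0$, and let $A$ be Haar distributed on $\mathrm O(n)$. The normalization (2) is not required. Every estimator, even one that knows the profiles, satisfies*

$$\mathbb E\,\mathrm{Err}(\hat B)\ge\frac1{144\,n}\sum_k\min\Big(1,\sum_{l\neq k}\frac1{I_{kl}}\Big),\qquad I_{kl}=T\sum_i\frac{(\lambda_{ik}-\lambda_{il})^2}{\lambda_{ik}\lambda_{il}}.$$

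If all $\lambda_{ik}\ge\mu$, then $I_{kl}\le T|\lambda_k-\lambda_l|^2/\mu^2$. The two theorems therefore give:

**Corollary 1** *Fix any profiles satisfying (2) with all $\lambda_{ik}\ge\mu>0$. The minimax value of $\mathbb E\,\mathrm{Err}$ over non-singular $A$ and laws satisfying (3) lies between $c\mathcal D$ and $C\mathcal D$, where $c,C>0$ depend only on $N,p,\kappa,\mu$. One blind polynomial-time algorithm attains this order for all such profiles.*

### 3.2. The OJD Problem

**Corollary 2** *Let $A$ be orthogonal, and replace (2) by $\mu\le\lambda_{ik}\le1$. Then Corollary 1 holds over orthogonal $A$, with $S_k=T^{-1}\sum_{l\ne k}|\lambda_k-\lambda_l|^{-2}$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, append a simulated Gaussian block with covariance $I=AA^T$. The normalized profiles become $(\lambda_k,1)/(1+\sum_i\lambda_{ik})$, and this map is bi-Lipschitz on $[0,1]^N$. The rescaling of the columns changes Err by a factor of at most $N+1$. Now apply Theorem 1. ∎

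In this sense, knowing that $A$ is orthogonal is worth one extra matrix.

### 3.3. Effect of the Number of Matrices

**Corollary 3** *In Theorem 1, let the profiles be drawn independently from a bounded density on the simplex (2). Then $\mathbb E\,\mathrm{Err}$ is at most $Cn/\sqrt T$ for $N=2$, at most $Cn(1+\log T)/T$ for $N=3$, and at most $Cn/T$ for $N\ge4$. Here $C$ also depends on the density bound.*

*Proof.* Since $\mathbb P(|\lambda_1-\lambda_2|\le t)\le Ct^{N-1}$,
$$\mathbb E\mathcal D\le Cn\,\mathbb E\min\Big(1,\frac1{T|\lambda_1-\lambda_2|^2}\Big)\le Cn\int_0^1\min\big(1,(Tu)^{-(N-1)/2}\big)\,du.\qquad∎$$

For fixed $N$ the modulus of uniqueness tends to 1 as $n\to\infty$. Thus a modulus close to 1 does not by itself make the average error large.

## 4. THE ALGORITHM

For $x\in\mathbb R^3$ define

$$\Gamma(x)=\begin{pmatrix}x_3&x_2&x_1&0\\x_2&-x_3&0&x_1\\x_1&0&-x_3&-x_2\\0&x_1&-x_2&x_3\end{pmatrix},\qquad\text{so that }\Gamma(x)^2=|x|^2I_4.$$

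Let $r$ be the least odd integer with $r\ge20/(p-2)$. Put
$$M=\lfloor T/(5r)\rfloor,\qquad \tau=M^{-1/2},\qquad \mathcal X=\tau\mathbb Z^3\cap[-1,1]^3 .$$
Let $K$ be the absolute constant of Lemma 4, and put $\gamma=2^{-8}K^{-4}$. Ties between grid points are broken by a fixed ordering. If a step is impossible, the output is arbitrary.

**Step 1 (whitening).** The sum of one sample from each block has covariance $AA^T$. Form $r$ sample covariance matrices, each from $M$ fresh sums. Choose a positive definite one, $\hat\Sigma$, that is within a factor 3 of more than half of them in the Loewner order. Multiply all remaining samples by $\hat\Sigma^{-1/2}$.

**Step 2 (the pencil).** Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[-\frac12,\frac12]^3$. Stack four fresh samples of block $i$ into $Z_i\in\mathbb R^{4n}$, and set
$$v=\sum_iZ_i,\qquad v'=\sum_i\big(\Gamma(\omega_i-x)\otimes I_n\big)Z_i .$$
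Let $L_x$ be the average of $vv'^T$ over $M$ repetitions. The same samples serve for all $x\in\mathcal X$. Build $r$ copies of this pencil from disjoint samples, with the same $\omega_i$.

**Step 3 (three statistics).** For each copy and each $x$, put
$$H=(I+L_x^TL_x/\eta^2)^{-1},\qquad\nu(\eta)=\operatorname{tr}H^2 .$$
The non-decreasing function $\nu$ is a smoothed count of the singular values below $\eta$. Let $\alpha$ and $\beta$ be the least multiples $\eta$ of $\tau$ in $(0,1]$ with $\nu(\eta)\ge2$ and $\nu(\eta)\ge6$ respectively, or 1 if there is none. Split a top unit eigenvector of $H$ into four vectors in $\mathbb R^n$, and let $\hat b$ be the longest.

Let $\alpha(x)$ and $\beta(x)$ be the medians over the copies. Let $\hat b(x)$ be the copy of $\hat b$ whose median distance to all $r$ copies is least, in the metric $\sin\angle$.

**Step 4 (candidates).** Call $x$ a *candidate* if $\alpha(x)\le\gamma\beta(x)$ and $x$ minimizes $\alpha$ among the grid points within distance $\beta(x)/(8K)$.

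**Step 5 (selection).** Put $\phi(z)=\min(1,\tau^2/|z|^2)$. Solve the following linear program in weights on the candidates:

$$\text{maximize }\sum_xw_x\quad\text{subject to}\quad0\le w_x\le1,\qquad\sum_xw_x\phi(x-x')\le2\ \text{ for all }x'\in\mathcal X.\tag{4}$$

Return $\hat\Sigma^{-1/2}\hat b(x)$ for the $n$ heaviest candidates. If there are fewer, add arbitrary vectors.

Apart from forming the matrices, this takes $O(T^{3/2})$ singular value decompositions of size $4n$ and one linear program with $O(T^{3/2})$ variables and constraints.

### 4.1. Reductions

From now on $C,c>0$ depend only on $N,p,\kappa$. Since $S_k\ge(n-1)/T$, Theorem 1 is trivial when $T\le Cn$. We may therefore assume that $\tau\sqrt n$ is below any required constant. Put

$$q_k=\sum_i\lambda_{ik}\omega_i\in[-\tfrac12,\tfrac12]^3,\qquad h_k=\tau^2\sum_{l\ne k}|q_k-q_l|^{-2}.$$

**Lemma 1** *(i) Let $z$ be the image of at most $4N$ independent vectors $s$ under a linear map of norm at most $C$. Then $\|z^TXz-\mathbb Ez^TXz\|_{L^p}\le C\|X\|_F$.*

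*(ii) With probability at least $1-Cn/T$, Step 1 succeeds and $\hat\Sigma^{-1/2}A$ has its singular values in $[\frac13,3]$.*

*(iii) $\mathbb E\min(1,h_k)\le C\min(1,S_k)$.*

*Proof.* (i) By (3), $\|a^Ts\|_{L^{2p}}\le C|a|$ and $\|\,|Xs|\,\|_{L^{2p}}\le C\|X\|_F$. Hence $\|s^TXs'\|_{L^p}\le C\|X\|_F$ for independent $s,s'$. Expand the form into blocks and use (3) on the diagonal blocks.

(ii) We use [16, Theorem 1.1]. Suppose that an isotropic $z\in\mathbb R^n$ satisfies $\mathbb P(|Qz|^2>t)\le Ct^{-1-a}$ for all orthogonal projections $Q$ and all $t>C\operatorname{rank}Q$. The theorem says that, for $0<\varepsilon<1$, the sample covariance of at least $C'\varepsilon^{-2-2/a}n$ copies has expected operator-norm error at most $\varepsilon$, where $C'=C'(C,a)$.

By (i), the hypothesis holds with $a=p/2-1$ for $A^{-1}$ times a sum from Step 1. So each estimate lies between $\frac12AA^T$ and $\frac32AA^T$, except with probability $C(n/M)^{(p-2)/6}$. By the choice of $r$, a majority do so except with probability $Cn/T$. In that case $\hat\Sigma$ exists and lies between $\frac16AA^T$ and $\frac92AA^T$.

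(iii) Hyperplane sections of the unit cube have volume at most $\sqrt2$ [17]. So, if $\lambda_k\ne\lambda_l$, the three independent coordinates of $q_k-q_l$ have densities at most $\sqrt2/|\lambda_k-\lambda_l|$. Since $|z|^{-2}$ is locally integrable in $\mathbb R^3$, we get $\mathbb E|q_k-q_l|^{-2}\le C|\lambda_k-\lambda_l|^{-2}$. Sum over $l$ and use concavity. ∎

The failure probability in (ii) is absorbed by both bounds of Theorem 1. We condition on the $\omega_i$ and on an outcome of Step 1 as in (ii). We write $A$ for the whitened matrix, and put $\mathbf A=I_4\otimes A$ and $b_k=A^{-T}e_k$. Then $\sin\angle(A^T\hat b,e_k)\le9\sin\angle(\hat b,b_k)$, and

$$\mathbb EL_x=\mathbf AD_x\mathbf A^T,\qquad D_x=\sum_l\Gamma(q_l-x)\otimes e_le_l^T .$$

The singular values of $D_x$ are the distances $|x-q_l|\le3$, each repeated four times. The algorithm searches for the unknown points $q_l$.

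## 5. SENSITIVITY OF THE PENCIL

The *cell* $V_k$ consists of the grid points whose nearest point among $q_1,\dots,q_n$ is $q_k$, with ties broken by index. For $x\in V_k$ put

$$d(x)=|x-q_k|,\qquad\delta(x)=\Big(\sum_{l\ne k}|x-q_l|^{-4}\Big)^{-1/4},\qquad E(x)=\tau^2\sum_{l\ne k}|x-q_l|^{-2}.$$

Call $x$ *regular* if $E(x)\le2^{-9}$. The noise in $L_x$ can have norm of order $\tau\sqrt n$. We show that, at regular points, $\alpha$ and $\beta$ nevertheless measure distances up to constant factors and additive errors of order $\tau$.

In this section $x\in V_k$ is regular and is dropped from the notation. Singular values $\sigma_j$ are listed in increasing order. Let $\Pi$ be the orthogonal projection onto the complement of $\mathbb R^4\otimes b_k$.

### 5.1. Gaussian Sources

**Lemma 2** *There is an absolute constant $K_0\ge1$ such that, for Gaussian sources and $u\ge32$, the following hold with probability at least $1-Ce^{-cu}-C\tau$:*

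*(i) $\sigma_j(L)\ge\sigma_j(D)/K_0$ for all $j$ with $\sigma_j(D)\ge u\tau$;*

*(ii) $\sigma_j(L)\le K_0\max(\sigma_j(D),u\tau)$ for all $j$;*

*(iii) $|\Pi y|\le K_0\sqrt E\,(u+|Ly|/\tau)$ for all unit vectors $y$.*

*Proof.* The vector $\tilde v=\mathbf A^{-1}v$ is standard Gaussian. Regression gives $\mathbf A^{-1}v'=D\tilde v+Pg$, with $P$ symmetric and $g$ standard Gaussian, independent of $\tilde v$. The residual does not depend on $x$. At $x=0$ the covariance of $\mathbf A^{-1}v'$ is $\sum_i|\omega_i|^2I_4\otimes\Lambda_i\preceq I$. Hence $\|P\|\le1$.

Let $F$ be the square root of the sample covariance of the $M$ vectors $\tilde v$. Its spectrum lies in $[\frac12,2]$, except with probability $2e^{-cM}\le C\tau$. Condition on such values of the $\tilde v$. Then
$$L=\mathbf AF\tilde L\mathbf A^T,\qquad\tilde L=FD+\tau GP,$$
where $G$ is a square matrix of independent standard Gaussians. The singular values of $L$ and $\tilde L$ agree within a factor 18.

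*A lower bound.* Let $I$ be a non-empty set of sources, and let $\Pi_I$ project onto their coordinates. Put $d_I=\min_{l\in I}|x-q_l|$, and suppose that $E_I=\tau^2\sum_{l\in I}|x-q_l|^{-2}\le2^{-8}$. We claim that, except with probability $Ce^{-ct}$,

$$|\tilde Ly|\ge\tfrac14d_I\big(|\Pi_Iy|-4\sqrt{E_I}\big)-t\tau\quad\text{for all unit }y\text{ supported on }I\cup\{k\}.\tag{5}$$

This is trivial if $t\tau\ge d_I/4$, so assume otherwise. Gordon's inequality [12, Theorem II.1(i)] gives, for a continuous $\psi$ on a compact set of vectors $y$,

$$\mathbb P\Big(\min_y\big[\,|\tilde Ly|-\psi(y)\big]<0\Big)\le2\,\mathbb P\Big(\min_y\big[\,|z_y|+\tau g'^TPy-\psi(y)\big]\le0\Big).$$

Here $z_y=FDy+\tau|Py|g$, and $g,g'$ are independent standard Gaussian vectors. (Use $Py$ as the variable. A singular $P$ follows by taking limits.)

Let $\Omega=\tau D_I^{-1}F^{-1}$, where $D_I^{-1}$ inverts $D$ on the coordinates of $I$ and is zero elsewhere. Then $\|\Omega\|\le2\tau/d_I$ and $\|\Omega\|_F\le4\sqrt{E_I}\le\frac14$. Moreover,
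$$\Pi_Iy=\Omega z_y/\tau-|Py|\,\Omega g .\tag{6}$$
By Gaussian concentration and the exponential tail of a Gaussian bilinear form, except with probability $Ce^{-ct}$,
$$|\Omega g|,\ |\Omega^TPg'|\le4\sqrt{E_I}+t\tau/d_I\le\tfrac12,\qquad|g'^TP\Omega g|,\ |\Pi_{\{k\}}Pg'|\le t/4 .$$
On this event (6) gives
$$|z_y|+\tau g'^TPy\ge\tfrac12|z_y|-\tfrac12t\tau,\qquad|z_y|\ge\tfrac12d_I\big(|\Pi_Iy|-|\Omega g|\big).$$
So $|z_y|+\tau g'^TPy$ exceeds the right side of (5) by at least $t\tau/4$. This proves the claim.

*Parts (i) and (iii).* For each $R\in\{u\tau,2u\tau,4u\tau,\dots\}$, apply (5) with $I=\{l:|x-q_l|\ge R\}$, when this is non-empty, and $t=R/(16\tau)$. This is allowed because $E_I\le E+u^{-2}\le2^{-8}$. We get $|\tilde Ly|\ge R/8$ for unit $y$ supported on $I$. Hence $\sigma_j(D)\ge R$ implies $\sigma_j(\tilde L)\ge R/8$. The failure probabilities sum to at most $Ce^{-cu}$, and (i) follows.

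Next take $I=\{l:l\ne k\}$ and $t=u$. Since $\tau/d_I\le\sqrt E$, (5) gives $|\Pi_Iy|\le4\sqrt E\,(1+u+|\tilde Ly|/\tau)$ for all unit $y$. Together with $|\Pi y|\le3|\Pi_I\mathbf A^Ty|$, this gives (iii).

*Part (ii).* For each such $R$, let $j$ count the singular values of $D$ that are at most $R$, and suppose $j>0$. Then $j\le4+4ER^2/\tau^2\le R^2/\tau^2$. Let $U_1$ contain the left singular vectors of $FD$ for its $j$ smallest singular values.

The kernel of $(I-U_1U_1^T)\tilde L$ has dimension at least $j$ and is independent of $U_1^TG$. Let $U_2$ contain $j$ orthonormal vectors chosen from this kernel. Then
$$\sigma_j(\tilde L)\le\|\tilde LU_2\|\le2R+\tau\|U_1^TGPU_2\| .$$
The last norm is stochastically dominated by that of a $j\times j$ standard Gaussian matrix. It is at most $3R/\tau$, except with probability $e^{-R^2/(2\tau^2)}$. A union bound over $R$ gives (ii). ∎

Put $K_1=12K_0^2$. For $\eta\ge\tau$ define
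$$\varepsilon=\tau/\eta,\qquad Y=\frac{\varepsilon^2}{K_1E}\operatorname{tr}(\Pi H).$$
For Gaussian sources, with probability at least $1-C(\varepsilon+\tau)$, we have $Y\le1$ and

$$\begin{aligned}\nu(\eta)&\le1\ \text{ if }\eta\le\min(d,\delta)/K_1,&\qquad\nu(\eta)&\ge3\ \text{ if }\eta\ge K_1d,\\ \nu(\eta)&\le5\ \text{ if }\eta\le\delta/K_1,&\nu(\eta)&\ge7\ \text{ if }\eta\ge K_1\delta.\end{aligned}\tag{7}$$

To check this, apply Lemma 2 with $u\tau=\eta/(4K_0)$. If $u<32$ there is nothing to prove.

- The upper bounds follow from (i) and $(1+\sigma^2/\eta^2)^{-2}\le\min(1,\eta^4/\sigma^4)$.
- By (ii), each source with $K_0|x-q_l|\le\eta/4$ contributes at least $4(16/17)^2>3.5$ to $\nu$. Every other source contributes at least $4\eta^4/(289K_0^4|x-q_l|^4)$. This gives both lower bounds. For the second, either two sources are of the first kind or all $l\ne k$ are of the second.
- By (iii), the four smallest singular values contribute at most $8K_0^2E/\varepsilon^2$ to $\operatorname{tr}\Pi H$. Each of the others contributes at most $K_0^2\eta^2/\sigma_j(D)^2$, by (i) or trivially. These terms sum to $4K_0^2E/\varepsilon^2$.

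### 5.2. General Sources

**Lemma 3** *Fix smooth functions $f_1,f_2:\mathbb R\to[0,1]$ with bounded derivatives, such that $f_1$ is constant on $[7,\infty)$ and $f_2$ vanishes on $[2,\infty)$. Let $\Phi=f_1(\nu(\eta))f_2(Y)$. Replacing the sources by Gaussian ones changes $\mathbb E\Phi$ by at most $C(\varepsilon+\tau^{p-2})$.*

*Proof.* Replace the $M=\tau^{-2}$ summands of $L$ one at a time. Condition on all summands but one. Let $L,H,\nu,Y$ now refer to their sum, and let a superscript $+$ refer to $L+\tau^2vv'^T$. It suffices to determine $\mathbb E\Phi^+$ from the covariance of $(v,v')$ up to an error $C(\varepsilon\tau^2+\tau^p)$.

By interlacing, a rank-one change moves $\operatorname{tr}H$ and $\nu$ by at most 1. If $\operatorname{tr}H>5+2K_1E/\varepsilon^2$, then $Y^+>2$ and $\Phi^+=0$. So assume $\operatorname{tr}H\le C/\varepsilon^2$. Define

$$\mathcal R=\begin{pmatrix}I&L/\eta\\-L^T/\eta&I\end{pmatrix}^{-1},\qquad\mathcal H=\tfrac12(\mathcal R+\mathcal R^T)=\mathcal R\mathcal R^T=\mathcal R^T\mathcal R .$$

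The matrix $\mathcal H$ is block diagonal, with blocks $(I+LL^T/\eta^2)^{-1}$ and $H$. Thus $\nu=\frac12\|\mathcal H\|_F^2$ and $Y=\operatorname{tr}\mathcal B\mathcal R$, where $\mathcal B=\frac{\varepsilon^2}{K_1E}\,\mathrm{diag}(0,\Pi)$.

Let $W=\sqrt{\tau\varepsilon}\begin{pmatrix}v&0\\0&v'\end{pmatrix}$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Write $Q[X]=W^TXW$, $Q_0=Q[\mathcal R]$ and $\mathcal K=(J^{-1}+Q_0)^{-1}$. The Woodbury formula gives $\mathcal R^+=\mathcal R-\mathcal RW\mathcal KW^T\mathcal R$. Therefore

$$\begin{aligned}Y^+&=Y-\operatorname{tr}\big(\mathcal KQ[\mathcal{RBR}]\big),\\ \nu^+&=\nu-\operatorname{tr}\big(\mathcal KQ[\mathcal{RHR}]\big)+\tfrac14\operatorname{tr}\big((\mathcal KQ[\mathcal R^2])^2\big)+\tfrac14\operatorname{tr}\big(\mathcal KQ[\mathcal H]\mathcal K^TQ[\mathcal H]\big).\end{aligned}\tag{8}$$

The covariance of $(v,v')$ has bounded norm. By this and Lemma 1(i),
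$$\|\mathbb EQ[X]\|_F\le C\tau\varepsilon\sqrt n\,\|X\|_F,\qquad\|Q[X]-\mathbb EQ[X]\|_{L^p}\le C\tau\varepsilon\|X\|_F .$$
We have $\|\mathcal R\|_F\le C/\varepsilon$ and $\|\mathcal{RBR}\|_F\le\|\mathcal R\mathcal B^{1/2}\|_F\|\mathcal B^{1/2}\mathcal R\|_F=Y$. If $\nu\le8$, then $\mathcal{RHR}$, $\mathcal R^2$ and $\mathcal H$ have Frobenius norm at most 4. If $\nu>8$, then $f_1(\nu^+)$ is constant and the second line of (8) is not needed.

Collect $Q[\mathcal{RBR}]/\max(1,Y)$ and, when $\nu\le8$, the other three forms into a vector $Q_1$. Put $\Delta_j=Q_j-\mathbb EQ_j$, and use Euclidean norms. Since $\tau\sqrt n$ is small,

$$|\mathbb EQ_0|\le\tfrac14,\qquad|\mathbb EQ_1|\le\tfrac{\varepsilon}{16},\qquad\|\Delta_0\|_{L^p}\le C\tau,\qquad\|\Delta_1\|_{L^p}\le C\tau\varepsilon .$$

Let $\mathcal G$ be the event $|\Delta_0|+|\Delta_1|\le\frac1{16}$. Then
$$\mathbb E\big[(1+|\Delta_0|+|\Delta_1|)\mathbf 1_{\mathcal G^c}\big]\le C\tau^p.\tag{9}$$
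On $\mathcal G$ we have $\|\mathcal K\|\le2$ and $|Y^+-Y|\le\frac12\max(1,Y)$. If $Y\ge4$, then $\Phi^+=0$ on $\mathcal G$ and we are done.

Otherwise (8) writes $\Phi^+=\Psi(Q_0,Q_1)$, where $\Psi$ has bounded derivatives up to order three on $\{|Q_0|\le\frac12,\ |Q_1|\le\frac18\}$. The value $\Psi(Q_0,0)$ does not depend on $Q_0$. Hence the second derivatives of $\Psi$ in $Q_0$ are $O(|Q_1|)$.

Expand $\Psi$ to first order at $(\mathbb EQ_0,\mathbb EQ_1)$. On $\mathcal G$ the remainder is at most
$$C\big(\varepsilon|\Delta_0|^2+|\Delta_0||\Delta_1|+|\Delta_1|^2\big),$$
which has mean at most $C\varepsilon\tau^2$. The linear term has mean zero. With (9), this gives
$$\mathbb E\Phi^+=\Psi(\mathbb EQ_0,\mathbb EQ_1)+O(\varepsilon\tau^2+\tau^p).$$
The main term depends on the law of $(v,v')$ only through its covariance. ∎

### 5.3. Accuracy of the Three Statistics

**Lemma 4** *There is an absolute constant $K\ge3$ with the following property. For each regular $x\in V_k$ there is a random variable $\xi_x\ge1$, with $\mathbb P(\xi_x>u)\le Cu^{-10}$ for all $u>0$, such that*

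$$\begin{gathered}\min(d,\delta)/K-\tau\xi_x\le\alpha(x)\le Kd+\tau\xi_x,\\ \delta/K-\tau\xi_x\le\beta(x)\le K\delta+\tau\xi_x,\\ \sin\angle(\hat b(x),b_k)\le K\sqrt E\,(\xi_x+d/\tau).\end{gathered}\tag{10}$$

*Proof.* First consider one copy of the pencil. In Lemma 3 take $f_2=1$ on $[0,1]$, and let $f_1$ pass between 0 and 1 on one of the intervals $[1,2]$, $[2,3]$, $[5,6]$, $[6,7]$. This transfers (7) to general sources. The conclusions become $\nu<2$, $\nu>2$, $\nu<6$ and $\nu>6$, each together with $Y<2$. For $1\le u\le1/\tau$ and $\eta\ge u\tau$, the failure probability is at most $Cu^{-(p-2)}$.

Apply this at $\eta=\min(d,\delta)/K_1$ and at $\eta=\delta/K_1$, whenever these are at least $u\tau$. Apply it also at $\eta=K_1d+u\tau$ and at $\eta=K_1\delta+u\tau$. We obtain the first two lines of (10), with $K_1$ in place of $K$ and $u+1$ in place of $\xi_x$.

For the third line take $\eta=K_1d+u\tau$, and put $m=K_1E\eta^2/\tau^2$. We have $\operatorname{tr}\Pi H<2m$ and $\operatorname{tr}H^2>2$. If $m\le\frac12$, then $\operatorname{tr}H\le5$, so $\|H\|\ge\frac25$. A top unit eigenvector $y$ therefore satisfies $|\Pi y|^2\le5m$. This bound is trivial if $m>\frac12$. The longest part of $y$ has norm at least $\frac12$, so $\sin\angle(\hat b,b_k)\le2\sqrt{5m}$.

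Let $\xi\ge1$ be the least number for which this copy satisfies (10) with the constant $5K_1^{3/2}$. The value $1/\tau$ always works, because $\alpha,\beta\le1$, $d,\delta\le3$ and $\sqrt E\ge\tau/3$. Hence $\mathbb P(\xi>u)\le Cu^{-(p-2)}$ for all $u>0$.

Let $\xi_x$ be the median of the $r$ independent copies of $\xi$. It has the stated tail because $r(p-2)/2\ge10$. A majority of the copies satisfy (10) with $\xi_x$, so the medians $\alpha(x)$ and $\beta(x)$ do too. If a majority of the vectors lie within $t$ of $b_k$, then $\hat b(x)$ lies within $2t$ of a majority, and so within $3t$ of $b_k$. Take $K=15K_1^{3/2}$. ∎

## 6. PROOF OF THEOREM 1

Lemma 4 says nothing about irregular points, which may produce many false candidates. The linear program will limit their weight. Put
$$\theta=\frac{\gamma}{8K},\qquad h_*=\Big(\frac\theta{2K}\Big)^2,\qquad\mathcal E=\sum_k\min(1,h_k).$$
By Lemma 1, part (a) follows once we show that $n\,\mathbb E\,\mathrm{Err}\le C\mathcal E$. We repeatedly use the implication

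$$|x-q|\le|x-q'|\ \Longrightarrow\ |x-q'|\ge\tfrac12|q-q'| .\tag{11}$$

In particular, $E(x)\le4h_k$ on $V_k$.

### 6.1. Faulty Points Are Rare

Call a regular point *sound* if $\tau\xi_x\le\theta\delta(x)$, and *faulty* otherwise. For regular $x\in V_k$ let $d_2=\min_{l\ne k}|x-q_l|$. Since $\delta^{-4}\le d_2^{-2}E/\tau^2$, regularity and (11) give
$$(\delta/\tau)^2\ge d_2/\tau\ge\max\big(1,\ d/\tau,\ \tfrac12h_k^{-1/2}\big).$$
By Lemma 4, the probability that $x$ is faulty is at most $C$ times this maximum to the power $-5$. Summing over the three-dimensional grid, the expected number of faulty points in $V_k$ is at most $C\min(1,h_k)$.

Call $k$ *good* if $h_k\le h_*$ and $V_k$ has no faulty point. All points of a good cell are sound. The expected number of faulty points, and that of indices which are not good, are both at most $C\mathcal E$.

### 6.2. Each Good Cell Has One Accurate Candidate

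For fixed $k$, the formula for $\delta$ defines a 1-Lipschitz function on $\mathbb R^3$, because $|\nabla\delta|\le\delta^5\sum_{l\neq k}|x-q_l|^{-5}\le1$. Its value $\delta_k$ at $q_k$ satisfies
$$\tau h_k^{-1/2}\le\delta_k\le\min_{l\ne k}|q_k-q_l|.$$
At a sound point, (10) gives $\delta/(2K)\le\beta\le2K\delta$. If also $\alpha\le\gamma\beta$, then $\min(d,\delta)\le K(2K\gamma+\theta)\delta$, and hence

$$d(x)\le\delta(x)/(64K^2).\tag{12}$$

*Uniqueness.* Let $x,x'$ be sound candidates in the same cell. By (12) and the Lipschitz property, $\delta(x)$ and $\delta(x')$ agree within a factor $65/63$. Therefore
$$|x-x'|\le\frac{\min(\delta(x),\delta(x'))}{16K^2}\le\frac{\min(\beta(x),\beta(x'))}{8K}.$$
Each point lies in the neighborhood over which the other is the minimizer, so $x=x'$. Thus every cell has at most one sound candidate.

*Existence.* Let $k$ be good. Let $x_k$ minimize $\alpha$ over the grid points with $|x-q_k|<\delta_k/2$. These points lie in $V_k$ and have $\frac12\delta_k\le\delta\le\frac32\delta_k$. They include a point $x_k^0$ within $\tau\le\sqrt{h_*}\,\delta_k$ of $q_k$. Hence
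$$\alpha(x_k)\le\alpha(x_k^0)\le K\tau+\tfrac32\theta\delta_k\le2\theta\delta_k\le\gamma\beta(x_k).$$
Now (12) gives $d(x_k)\le\delta_k/63$ and $\beta(x_k)/(8K)\le16\delta_k/63$. The neighborhood used in Step 4 therefore lies inside the ball over which $x_k$ is the minimizer. So $x_k$ is a candidate.

*Accuracy.* Let $\zeta_k$ be the maximum of 1 and of $\xi_x-d(x)/(2K\tau)$ over regular $x\in V_k$. A union bound gives $\mathbb P(\zeta_k>u)\le Cu^{-7}$, so $\mathbb E\zeta_k^2\le C$. For good $k$, (10) gives
$$d(x_k)/(2K)-\tau\zeta_k\le\alpha(x_k)\le\alpha(x_k^0)\le2K\tau+\tau\zeta_k .$$
Thus $d(x_k)/\tau$ and $\xi_{x_k}$ are at most $C\zeta_k$, and

$$\sin^2\angle(\hat b(x_k),b_k)\le Ch_k\zeta_k^2 .\tag{13}$$

### 6.3. The Linear Program Keeps Most of These Candidates

Let $\mathcal T=\{x_k:k\text{ good}\}$. Its points satisfy $|x_k-x_l|\ge\frac12|q_k-q_l|$. Given $x'\in\mathcal X$, apply (11) to the point of $\mathcal T$ nearest to $x'$. This gives $\sum_{x\in\mathcal T}\phi(x-x')\le1+16h_*\le2$. So the indicator of $\mathcal T$ is feasible in (4), and an optimal $w$ has total weight at least $|\mathcal T|$.

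Let $\mathcal N=\{l:h_l>h_*\}$, and let $x\in V_k$ be irregular. Then $\sum_{l\ne k}\phi(x-q_l)>2^{-9}$. If there are indices outside $\mathcal N\cup\{k\}$, let $j$ be the one whose point is nearest to $x$. By (11), $|x-q_j|\ge\frac12|q_j-q_k|$, and $|x-q_l|\ge\frac12|q_j-q_l|$ for the other such $l$. So these indices contribute at most $8h_*\le2^{-10}$ to the sum. Consequently
$$\sum_{l\in\mathcal N}\phi(x-q_l)\ge2^{-10}\quad\text{at every irregular }x.\tag{14}$$

Each $q_l$ has a grid point $x'$ within distance $\tau$, and then $\phi(x-q_l)\le4\phi(x-x')$. The constraints in (4) give $\sum_xw_x\phi(x-q_l)\le8$. Multiplying (14) by $w_x$ and summing, we find that the irregular candidates have total weight at most $2^{13}|\mathcal N|$.

Any other candidate outside $\mathcal T$ is faulty, or is the only sound candidate of a cell that is not good. Hence the total weight $w_0$ outside $\mathcal T$ satisfies $\mathbb Ew_0\le C\mathcal E$.

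The set $\mathcal T$ has at most $n$ elements and weight at least $|\mathcal T|-w_0$. The selected candidates have at least this weight. Since weights are at most 1, they include at least $|\mathcal T|-2w_0$ points of $\mathcal T$. Matching each selected $x_k$ with source $k$ and using (13), we obtain
$$n\,\mathrm{Err}\le(n-|\mathcal T|)+2w_0+C\sum_{k:\,h_k\le h_*}h_k\zeta_k^2 .$$
The expectation is at most $C\mathcal E$, which proves (a).

For (b), the point $q_k$ is known, and we return the vector at the nearest grid point. If $h_k\le h_*$, that point is regular, lies in $V_k$ and has $d\le\tau$. Lemma 4 then bounds the expected error by $Ch_k$. Otherwise the error is at most 1. Lemma 1 completes the proof. ∎

## 7. PROOF OF THEOREM 2

We integrate by parts on $\mathrm O(n)$, in the manner of Mermin and Wagner [18].

Normalize the rows of $\hat B$, and let $O$ be a nearest orthogonal matrix in Frobenius norm. Some signed row permutation of $A^T$ lies within squared distance $2n\,\mathrm{Err}(\hat B)$ of $\hat B$. It lies within four times that squared distance of $O$. Hence $\mathrm{Err}(O)\le8\,\mathrm{Err}(\hat B)$.

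Put $U=OA$ and $y_k=1-\sum_jU_{jk}^4$. Since $y_k\le2(1-U_{jk}^2)$ for every $j$,
$$\mathrm{Err}(\hat B)\ge\frac1{16n}\sum_ky_k .\tag{15}$$
Fix $k$, and let $f_l=\sum_jU_{jk}^3U_{jl}$. Orthogonality gives
$$\sum_{l\ne k}f_l^2=\sum_jU_{jk}^6-(1-y_k)^2\le y_k,\qquad\sum_{l\ne k}\sum_jU_{jk}^2U_{jl}^2=y_k .$$

Rotate columns $k$ and $l$ of $A$, so that $\dot a_k=a_l$ and $\dot a_l=-a_k$. A sample $z$ of block $i$ contributes $(\lambda_{il}^{-1}-\lambda_{ik}^{-1})(a_k^Tz)(a_l^Tz)$ to the derivative $\Xi_l$ of the log-likelihood. Thus $\mathbb E\Xi_l^2=I_{kl}$. Invariance of Haar measure gives $\mathbb E(\dot f_l+f_l\Xi_l)=0$, that is,
$$1-\mathbb Ey_k=3\,\mathbb E\sum_jU_{jk}^2U_{jl}^2+\mathbb Ef_l\Xi_l .$$

Multiply by $t_l=\min(1,1/I_{kl})$ and sum over $l\ne k$. Write $S=\sum_{l\ne k}t_l$ and $\bar y=\mathbb Ey_k$. Since $t_l^2I_{kl}\le t_l$, the Cauchy–Schwarz inequality gives
$$S(1-\bar y)\le3\bar y+\sqrt{S\bar y}.$$
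If $\bar y<\min(1,S)/9$, the left side exceeds $8S/9$ while the right side is below $2S/3$. So $\bar y\ge\min(1,S)/9$. Finally $\min(1,S)=\min(1,\sum_{l\ne k}1/I_{kl})$, and (15) gives the theorem. ∎

## 8. CONCLUSIONS

For a fixed number of covariance matrices with normalized variances bounded below, the minimax error of joint diagonalization under (3) has the order of $\mathcal D$. It is governed by the sums $\sum_{l\ne k}(1-\rho_{kl}^2)^{-1}$. Unknown profiles, ill-conditioned mixing, non-Gaussian sources and the restriction to polynomial time together cost only a constant factor.

The constants are not sharp and depend on $N$, and the algorithm has not been tuned for practical use. It works with the samples themselves, so it does not cover arbitrary additive perturbations of the matrices in (1). We have not shown that the cost function or the flow studied in [1] attains the same rate.
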